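# Estimation of a Monotone Density or Monotone Hazard at an Atom of the Censoring Distribution

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider estimating a decreasing density, or a monotone hazard rate, from right censored data at a point where the function is positive and has a non-zero derivative. For smooth censoring distributions, the non-parametric maximum likelihood estimator is known to be asymptotically equivalent to the Grenander-type estimator. We ask which is better when the censoring distribution has an atom at the point, so that only a fraction $p\in(0,1)$ of the subjects at risk remain under observation. Both are beaten by isotonization with the square root of the number at risk as weight: for every $p$, its limit distribution has a strictly smaller second moment. We compute this moment in closed form. As $p\to0$ it grows like $p^{-1/6}$, against $p^{-2/3}$ for the two classical estimators. The power $2/3$ of the number at risk gives an asymptotically median unbiased estimator, which keeps the rate $n^{-1/3}$ when $p=p_n\to0$, provided $np_n\to\infty$. The errors of both classical estimators are then of exact order $(np_n)^{-1/3}$.

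*Key words:* Chernoff's distribution, Ehrhard's inequality, hazard function, Kaplan–Meier estimator, least concave majorant, median unbiasedness, Nelson–Aalen estimator, non-parametric maximum likelihood, progressive censoring

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. failure times with distribution function $F$, density $f$, hazard rate $\lambda=f/\bar F$ and cumulative hazard $\Lambda$, where $\bar F=1-F$. They are censored by independent i.i.d. times $Y_i$ with distribution function $G$. We observe $T_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$. Write $R_n(t)=\#\{i:T_i\ge t\}$ for the number at risk, $N_n(t)$ for the number of observed failures by time $t$, and $T_{(n)}=\max T_i$. Let $\mathbb F_n$ and $\Lambda_n$ be the Kaplan–Meier and Nelson–Aalen estimators. We consider three cases:

(I) $f$ is decreasing (non-increasing);

(II) $\lambda$ is decreasing;

(III) $\lambda$ is increasing.

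Put $(\psi,A,\mathbb A_n)=(f,F,\mathbb F_n)$ in case (I), and $(\psi,A,\mathbb A_n)=(\lambda,\Lambda,\Lambda_n)$ otherwise.

Without censoring, the non-parametric maximum likelihood estimator (NPMLE) $\hat\psi_n$ goes back to Grenander (1956), and its limit distribution to Prakasa Rao (1969, 1970). For censored data see Padgett & Wei (1980), Laslett (1982) and Huang & Zhang (1994). Its competitor is the Grenander-type estimator $\tilde\psi_n$, the slope of the least concave majorant, or greatest convex minorant, of $\mathbb A_n$. Huang & Wellner (1995) proved that the two differ by $o_p(n^{-1/3})$ at a fixed point $t_0$. They took $G$ absolutely continuous, and their local theorem for densities (th. 5.2) also requires $G(t_0+t)-G(t_0)=o(t^{1/2})$.

Lopuhaä & Nane (2013) extended the equivalence to the Cox model, and Westling & Carone (2020) gave a general theory of Grenander-type estimators. In isotonic regression, Anevski & Hössjer (2002) allow a jump of the target function. Mallick *et al.* (2023) allow very general local shapes, with continuous variance and design density. We know of no comparison of the two estimators at a jump of $G$. Such jumps occur whenever a life test withdraws units at a scheduled time, or a study closes and only a subsample is followed further.

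Our goal is to make this comparison. For $0\le\theta\le1$ form the cumulative sum diagram

$$\Big(\int_0^tR_n(s)^\theta\,ds,\ \int_0^tR_n(s)^\theta\,d\mathbb A_n(s)\Big),\qquad 0\le t\le T_{(n)}.\tag{1}$$

Let $\psi_{n,\theta}(t)$ be the slope of its least concave majorant (greatest convex minorant in case (III)) at the abscissa corresponding to $t$. Weighted isotonic estimators of failure rates go back to Barlow & van Zwet (1970). Here $\psi_{n,0}=\tilde\psi_n$, and in cases (II) and (III), $\psi_{n,1}=\hat\psi_n$. Our results hold for left and right slopes alike. They also hold if $t$ in (1) is restricted to $0$ and the observation times, as in ths. 3.2 and 3.3 of Huang & Wellner (1995). The density NPMLE $\hat f_n$ is not of the form (1), but will be shown to behave like $\psi_{n,1}$.

At an atom, the best exponent is neither $0$ nor the likelihood value $1$. It is $1/2$ for squared error when the atom is heavy, and $2/3$ for median bias and for the rate in probability. Section 2 states the results. Section 3 characterizes the estimators, section 4 treats the local processes, and section 5 proves the limit theorems. Second moments are compared in section 6, and section 7 gives some numerical values.

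## 2. Main results

We assume the following throughout.

**(A)** One of (I)–(III) holds, $t_0>0$, $F(t_0)<1$, $\psi_0=\psi(t_0)>0$, and $\psi$ is differentiable at $t_0$ with $d=|\psi'(t_0)|>0$.

**(B)** $\bar G(t)=\bar G_0(t)$ for $t<t_0$ and $\bar G(t)=p\,\bar G_0(t)$ for $t\ge t_0$. Here $G_0$ is a fixed distribution function on $[0,\infty]$, continuous at $t_0$, with $G_0(t_0)<1$, and $p=p_n\in(0,1]$ satisfies $np_n\to\infty$.

Every fixed $G$ with $G(t_0)<1$ satisfies (B), with $p=\bar G(t_0)/\bar G(t_0-)$. Put $\varepsilon=1$ in cases (I) and (II), and $\varepsilon=-1$ in case (III). Let

$$\gamma^2=\frac{f(t_0)}{\bar G(t_0-)}\ \text{ in case (I)},\qquad \gamma^2=\frac{\lambda(t_0)}{\bar F(t_0)\bar G(t_0-)}\ \text{ otherwise}.$$

Define the standardized errors

$$e_{n,\theta}=\varepsilon\Big(\frac n{\gamma^2d}\Big)^{1/3}\big(\psi_{n,\theta}(t_0)-\psi_0\big),$$

and define $\hat e_n$ in the same way from $\hat\psi_n$.

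For independent standard Brownian motions $W^+$ and $W^-$, let

$$M^\pm(a)=\sup_{u\ge0}\{W^\pm(u)-au-u^2/2\},\qquad a\in\mathbb R.$$

Almost surely these functions are convex and decrease strictly from $\infty$ to $0$. Let $Z_\theta(p)$ be the unique root $a$ of

$$p^{\theta-2/3}M^+(p^{1/3}a)=M^-(-a).\tag{2}$$

For $p=1$ the root does not depend on $\theta$. It is distributed as $2^{2/3}Z$, where $Z=\operatorname{argmax}(W(u)-u^2)$ and $W$ is two-sided Brownian motion. Its second moment is $v=2^{4/3}EZ^2\approx0.664$. For $p<1$ the root decreases strictly in $\theta$.

**Theorem 2.1**

*Let $p\in(0,1]$ be fixed. For any $\theta_1,\dots,\theta_k\in[0,1]$,*

$$(e_{n,\theta_1},\dots,e_{n,\theta_k},\hat e_n)\xrightarrow{d}\big(Z_{\theta_1}(p),\dots,Z_{\theta_k}(p),Z_1(p)\big).$$

*In particular, $n^{1/3}(\hat\psi_n-\tilde\psi_n)(t_0)\xrightarrow{p}0$ if and only if $G$ is continuous at $t_0$. If $p<1$, then $Z_\theta(p)$ has median zero if and only if $\theta=2/3$.*

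**Theorem 2.2**

*For every $0<p<1$,*

$$EZ_{1/2}(p)^2=\frac{3v\,p^{-1/6}}{1+p^{1/6}+p^{1/3}}\ <\ v\,p^{-1/3}\ <\ \min\{EZ_0(p)^2,\ EZ_1(p)^2\}.\tag{3}$$

*Moreover, for each $\theta\in[0,1]$,*

$$EZ_\theta(p)^2\asymp p^{-1/6-|\theta-1/2|}\qquad\text{as }p\to0.\tag{4}$$

**Theorem 2.3**

*Suppose $p_n\to0$ and $np_n\to\infty$. Let $\xi$ be a standard exponential variable independent of $M^+$.*

*(a) $e_{n,2/3}$ converges in distribution to the root $a$ of $M^+(0)=M^-(-a)$, which has median zero.*

*(b) If $0\le\theta<2/3$, then $p_n^{1/3-\theta/2}e_{n,\theta}$ converges in distribution to the positive root $b$ of $b^2=2M^+(b1_{\{\theta=0\}})$.*

*(c) If $2/3<\theta\le1$, then $-p_n^{\theta-2/3}e_{n,\theta}$ converges in distribution to the positive root $b$ of $2bM^+(-b1_{\{\theta=1\}})=\xi$. The statement for $\theta=1$ also holds for $\hat e_n$.*

*Remark 2.1.* For $p=1$, theorem 2.1 is essentially the result of Huang & Wellner (1995), under weaker conditions on $G$. So at points satisfying (A) and (B), square root weights cost nothing to first order where $G$ is continuous, and they improve on both classical estimators at every atom. □

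*Remark 2.2.* Theorem 2.2 concerns moments of the limit distributions. We do not claim convergence of the finite sample moments, or optimality outside the family (1). □

*Remark 2.3.* Theorem 2.3 describes a study which closes at $t_0$, except for a number of subjects of order $np_n$. Both classical estimators then converge at the rate $(np_n)^{-1/3}$, as though the other subjects had never been observed, and they err in opposite directions. With $\theta=2/3$ the rate is $n^{-1/3}$, however slowly $np_n$ grows. The usual remedies at an end point use a penalty (Woodroofe & Sun, 1993) or a shift of the argument (Kulikov & Lopuhaä, 2006). Here there is no tuning constant, but some follow-up beyond $t_0$ is needed. □

*Remark 2.4.* Split the sample into a fixed number $k$ of equal groups. In both theorems 2.1 and 2.3, the range of the $k$ estimates with $\theta=2/3$ covers $\psi_0$ with probability tending to $1-2^{1-k}$. This is the method of Kuchibhotla *et al.* (2024), applied to isotonic regression by Mallick *et al.* (2023). □

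## 3. Characterization of the estimators

Integrals $\int_s^t$ are over $(s,t]$, and $\int_t^s=-\int_s^t$. We often use the following consequence of integration by parts: for monotone $g\ge0$,

$$\Big|\int_s^tg\,dB\Big|\le2\sup_{(s,t]}g\ \sup_{[s,t]}|B|.\tag{5}$$

We work on the event $T_{(n)}>t_0$, whose probability tends to one.

### 3.1. The weighted estimators

For a level $c$ put $\rho\equiv1$, $\Delta_c=\varepsilon(\psi-c)$, and

$$D(t;c)=\int_{t_0}^tR_n^\theta\,\rho\,\{\varepsilon\,d(\mathbb A_n-A)+\Delta_c\,ds\}.\tag{6}$$

The factor $\rho$ is included for use in section 3.2. Let $D^+(c)$ and $D^-(c)$ be the suprema of (6) over the indices $t\ge t_0$ and $t\le t_0$ of the diagram.

Up to sign and a constant, (6) is the diagram minus a line of slope $c$. If its supremum is approached only on one side of $t_0$, its concave majorant is maximal only on that side. This gives the switch relation (cf. Groeneboom, 1985)

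$$\{D^+(c)>D^-(c)\}\subset\{\varepsilon(\psi_{n,\theta}(t_0)-c)>0\}\subset\{D^+(c)\ge D^-(c)\}.\tag{7}$$

### 3.2. The NPMLE $\hat f_n$

The estimator $\hat f_n$ maximizes $\prod g(T_i)^{\delta_i}(1-\int_0^{T_i}g)^{1-\delta_i}$ over decreasing sub-densities $g$. As usual it is taken to be a left continuous step function with jumps at observation times. Characterizations were given by Huang & Zhang (1994) and Huang & Wellner (1995). We derive a version which has the form (7) and permits tied censoring times.

Put $\hat S(t)=1-\int_0^t\hat f_n$ and $\lambda_n^*=\hat f_n/\hat S$. Since the likelihood is positive, $\hat S>0$ before $T_{(n)}$. The function $\hat x(t)=t+1/\lambda_n^*(t)\in[t,\infty]$ is constant on each block $(a,b]$ of constancy of $\hat f_n$, and increases strictly from block to block. Conversely, an increasing step function $x(t)>t$ gives a decreasing density with hazard $1/(x(t)-t)$. For $x>s\vee t$ define

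$$\Psi_x(s,t)=\int_s^t\Big\{\frac{dN_n(u)}{x-u}-\frac{R_n(u)\,du}{(x-u)^2}\Big\}.$$

**Lemma 3.1**

*Let $(a,b]$ be a block with value $\hat x$, and let $a\le t\le b$. For finite $x$,*

$$\Psi_x(a,t)\le0\ \text{ if }t<x\le\hat x,\qquad \Psi_x(t,b)\ge0\ \text{ if }x\ge\hat x\text{ and }x>b.\tag{8}$$

*Consequently, for $x>t_0$, the function $t\mapsto\Psi_x(t_0,t)$ on $[0,T_{(n)}]\cap[0,x)$ is maximal at $\tau_x=\sup\{t:\hat x(t)<x\}$, where $\sup\emptyset=0$.*

*Proof.* Give $x(\cdot)$ a constant value $x$ on $(s,t]$, and leave it equal to $\hat x(\cdot)$ elsewhere. Let $k$ be the number of observed failures in $(s,t]$, and let $I$ index the other subjects with $T_i>s$. The factor of the likelihood which depends on $x$ is

$$y^k\prod_{i\in I}\{1-y(T_i\wedge t-s)\},\qquad y=1/(x-s).$$

Its logarithm is concave in $y$, and the derivative of the logarithm in $x$ is

$$\sum_{i\in I}\frac1{x-T_i\wedge t}-\frac{k+|I|}{x-s}=-\Psi_x(s,t).$$

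A small increase of $y$ on $(a,t]$ is admissible when $t<\hat x$. A small decrease of $y$ on $(t,b]$ is admissible when $\hat x<\infty$. Neither can increase the likelihood, so concavity gives (8). The last assertion follows by summing (8) over blocks. □

Now take $x=t_0+1/c$ with $c>0$. Then $\Psi_x(t_0,t)/c$ equals (6) with

$$\theta=\varepsilon=1,\quad \mathbb A_n=\Lambda_n,\quad A=\Lambda,\quad \rho(s)=\frac1{1-c(s-t_0)},\quad \Delta_c=\lambda-c\rho,$$

and with $t$ restricted to $t<x$. By lemma 3.1, (7) holds for $\lambda_n^*(t_0)$.

We call this case (∗). In it we set $\psi_0=\lambda(t_0)$ and $d=|f'(t_0)|/\bar F(t_0)$, and use the hazard value of $\gamma$. Thus $d$ and $\gamma$ are those of case (I) divided by $\bar F(t_0)$.

### 3.3. The drift

In all four cases, as $s\to t_0$ and $c\to\psi_0$,

$$\Delta_c(s)=-(d+o(1))(s-t_0)-\varepsilon(c-\psi_0).\tag{9}$$

In case (∗) this follows from $c\rho=c+c^2(s-t_0)\rho$ and $\lambda'=f'/\bar F+\lambda^2$ at $t_0$.

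Outside any fixed neighborhood of $t_0$ there is $\eta>0$ such that, for $c$ close to $\psi_0$,

$$\Delta_c\ge\eta\ \text{ to the left of }t_0,\qquad
\Delta_c\le\begin{cases}0&\text{(I)}\\-\eta\lambda&\text{(II), (III)}\\-\eta\rho&(*)\end{cases}\ \text{ to the right}.\tag{10}$$

In cases (I)–(III) this follows from monotonicity. In case (∗), convexity of $\bar F$ shows that $x_0(s)=s+1/\lambda(s)$ is increasing and that $\bar F>0$ on $[0,x_0(s))$. Also $x_0'(t_0)>0$, and (10) follows from

$$\Delta_c(s)=\frac{x-x_0(s)}{(x-s)(x_0(s)-s)}.$$

The same facts show that $\Lambda(x)$ stays bounded for $c$ close to $\psi_0$.

## 4. Local convergence theorems

Put $n_-=n$ and $n_+=np_n$. Fix $t_1>t_0$ so close to $t_0$ that $\bar F(t_1)\bar G_0(t_1)>0$ and $t_1-t_0<\min\{t_0,1/\lambda(t_0)\}$. We also require that, for $|s-t_0|\le t_1-t_0$ and $c$ close to $\psi_0$, $\lambda(s)$ is bounded and the $o(1)$ in (9) is at most $d/2$ in absolute value.

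By Chebyshev's inequality and monotonicity,

$$R_n(s)/n_\pm\xrightarrow{p}\bar F(t_0)\bar G_0(t_0)\quad\text{uniformly for }0<\pm(s-t_0)\le o(1).\tag{11}$$

**Lemma 4.1**

*Let $k_\pm\to0$ and $n_\pm k_\pm\to\infty$. For $\pm u\ge0$ put*

$$U_n(u)=\gamma^{-1}(n_\pm/k_\pm)^{1/2}\int_{t_0}^{t_0+k_\pm u}g_n\,d(\mathbb A_n-A).$$

*Here $g_n$ is a random function whose supremum norm and total variation on $[0,t_1]$ are $O_p(1)$, and $g_n\to1$ in probability, uniformly on shrinking neighborhoods of $t_0$.*

*(a) $U_n\Rightarrow W$, uniformly on compacts. A different choice of $g_n$, or of $\mathbb A_n$ with its $\gamma$, changes $U_n$ by $o_p(1)$ on compacts.*

*(b) $\sup|U_n(u)|/(1+|u|)^{3/4}=O_p(1)$, where the supremum is over $0\le t_0+k_\pm u\le t_1$.*

*(c) Uniformly on $[0,T_{(n)}]$, $|\Lambda_n-\Lambda|/(1+\Lambda)\xrightarrow{p}0$ and $|\mathbb F_n-F|\xrightarrow{p}0$.*

*Proof.* The process $L_n(t)=(\Lambda_n-\Lambda)(t\wedge T_{(n)})$ is a martingale with predictable variation $\int1\{R_n>0\}R_n^{-1}d\Lambda$; see Andersen *et al.* (1993, sect. IV.1). Since $R_n(s)$ is binomial,

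$$E[1\{R_n(s)>0\}/R_n(s)]\le\min\{1,\ 2/ER_n(s)\},$$

and the left side tends to zero for every $s$.

First take $\mathbb A_n=\Lambda_n$ and $g_n=1$. By (11), the martingale $U_n(u)-U_n(-K)$, $u\ge-K$, has predictable variation tending to $u+K$. Its integrand with respect to $N_n$ is $O_p((n_\pm k_\pm)^{-1/2})$ on compacts. The martingale central limit theorem (*ibid.*, th. II.5.1) gives (a). Doob's inequality gives $E\sup_{|u|\le2^j}U_n(u)^2=O(2^j)$ for the stopped process on the range in (b). Summing over $j$ with weights $2^{-3j/2}$ gives (b). General $g_n$ are handled by integration by parts on each side of $t_0$.

The martingale $\int(1+\Lambda)^{-1}dL_n$ has total variance tending to zero, by dominated convergence. Doob's inequality and (5) give the first half of (c).

For the Kaplan–Meier estimator we have, on $[0,T_{(n)}]$,

$$\mathbb F_n-F=\bar F\int_0^\cdot\frac{\bar{\mathbb F}_{n-}}{\bar F}\,dL_n,\qquad d(\mathbb F_n-F)=\bar{\mathbb F}_{n-}\,dL_n+(\bar{\mathbb F}_{n-}-\bar F)\,d\Lambda.$$

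The first identity (Duhamel's equation) and (5) give $|\mathbb F_n-F|(t)\le4\sup_{[0,t]}|L_n|$. This proves the second half of (c) where $\Lambda$ is bounded, and monotonicity extends it to $[0,T_{(n)}]$. It also shows that the last term of the second identity contributes $O_p(n_\pm^{-1/2})|t-t_0|$ to $\int_{t_0}^t$ for $t\le t_1$. This affects neither (a) nor (b). The other term has already been treated, with $g_n\bar{\mathbb F}_{n-}/\bar F(t_0)$ in place of $g_n$. □

Put $h_\pm=(\gamma^2/(d^2n_\pm))^{1/3}$ and $r_\pm=dh_\pm$, so that $\gamma(h_\pm/n_\pm)^{1/2}=r_\pm h_\pm$. Define

$$M_n^\pm(a)=\frac{D^\pm(\psi_0\pm\varepsilon r_\pm a)}{R_n(t_0\pm)^\theta\,r_\pm h_\pm}.$$

**Theorem 4.1**

*(a) The finite dimensional distributions of $(M_n^+,M_n^-)$ converge to those of $(M^+,M^-)$, also along convergent sequences of arguments. The convergence holds jointly, with the same limit, for finitely many $\theta$ and, under (I), for case (∗). Any maximizer in $M_n^+(a)$ is $t_0+O_p(h_+)$.*

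*(b) If $a_n\to\infty$ and $r_-a_n\to0$, then $M_n^-(-a_n)/a_n^2\xrightarrow{p}1/2$, and $(2a_nM_n^-(a_n),M_n^+)$ converges in the same sense to $(\xi,M^+)$.*

*Proof.* Let $g_n=\rho\,(R_n/R_n(t_0\pm))^\theta$ on the two sides of $t_0$. By (11), lemma 4.1 applies to this $g_n$, and also to $g_n=\rho$.

*The right side.* Let $c=\psi_0+\varepsilon r_+a$ with $a$ bounded, and let $t=t_0+h_+u$. Write $D_0(t)$ for (6) without the factor $R_n^\theta$. By (9) and lemma 4.1 with $k_+=h_+$, both $D_0(t)/(r_+h_+)$ and $D(t;c)/(R_n(t_0+)^\theta r_+h_+)$ equal

$$\varepsilon U_n(u)-au-u^2/2+o_p(1),\tag{12}$$

uniformly on compacts. For $t\le t_1$ we also have

$$D_0(t)/(r_+h_+)\le O_p(1)(1+u)^{3/4}+O(u)-u^2/4.$$

For $t>t_1$ put $\omega=1$ in case (I), $\omega=1+\Lambda$ in cases (II) and (III), and $\omega=\rho$ in case (∗). By (9) and (10), the drift part of $D_0(t)$ is at most $-\eta'\omega(t)$ for some $\eta'>0$; in case (∗) use $\rho'=c\rho^2$. By lemma 4.1(c) and (5), the random part is $o_p(1)\omega(t)$, uniformly in $t$. Hence, with probability arbitrarily close to one for large $K$ and $n$,

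$$D_0(t)\le-r_+h_+\quad\text{for all }t\ge t_K=t_0+Kh_+.$$

Since $R_n^\theta$ decreases, $D(t;c)/R_n(t_0+)^\theta$ is an average of the values $D_0(s)$, $t_0<s\le t$. For $t\ge t_K$, the values with $s\ge t_K$ receive total weight $(R_n(t_K)/R_n(t_0+))^\theta\xrightarrow{p}1$. The other values are $O_p(r_+h_+)$. So the average is at most $-r_+h_+/2$ with high probability, and the supremum can be restricted to $u\le K$. Now (12) gives the assertions about $M_n^+$, with $W^+(u)=\varepsilon W(u)$.

*The left side.* Let $c=\psi_0-\varepsilon y$ with $y\to0$, and let $t=t_0-z$. With probability tending to one, $g_n$ lies between two positive constants on $[0,t_0]$. By (9), the drift part of $D(t;c)/R_n(t_0-)^\theta$ is

$$-(1+o_p(1))\,dz^2/2-(1+o_p(1))\,yz,$$

uniformly for $z=o(1)$. By (9) and (10) it is at most $-\eta'z^2-\eta'y_+z+K'y_-z$ for all $z\le t_0$, where $y_\pm$ are the positive and negative parts of $y$. Put $z=k_-u$ and rescale as follows.

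| $y$ | $k_-$ | divisor | limit on compacts |
|---|---|---|---|
| $r_-a$ | $h_-$ | $r_-h_-$ | $W^-(u)-au-u^2/2$ |
| $r_-a_n$ | $h_-/a_n^2$ | $r_-h_-/a_n$ | $W^-(u)-u$ |
| $-r_-a_n$ | $h_-a_n$ | $r_-h_-a_n^2$ | $u-u^2/2$ |

Here $W^-(u)=\varepsilon W(-u)$ is independent of $W^+$. Lemma 4.1 applies in each row; in the second, $nk_-=\gamma^2/(r_-a_n)^2\to\infty$. In each row the rescaled process is at most $O_p(1)(1+u)^{3/4}-\eta''u$ for some $\eta''>0$, so the suprema converge too. It remains to recall that $2\sup_u(W^-(u)-u)$ is standard exponential.

On each of these scales the observation times become dense, since $n_\pm k_\pm\to\infty$. Restricting the diagram to them therefore leaves the limits unchanged. □

## 5. Asymptotic distributions

*Proof of theorems 2.1 and 2.3.* We first treat the weighted estimators and case (∗). We have $r_-/r_+=p^{1/3}$ and $r_+h_+/(r_-h_-)=p^{-2/3}$. By (11), $R_n(t_0+)/R_n(t_0-)=p(1+o_p(1))$. So by (7) the event $\{e_{n,\theta}>a\}$ lies between the strict and the weak form of

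$$(1+o_p(1))\,p^{\theta-2/3}M_n^+(p^{1/3}a)>M_n^-(-a).\tag{13}$$

In the limits below ties have probability zero, because $M^+(a)$ has a density (see section 6).

For fixed $p$, theorem 4.1(a) turns (13) into $Z_\theta(p)>a$, jointly for finitely many pairs $(\theta,a)$. This proves the joint convergence. The criterion for equivalence follows, since $Z_0(p)=Z_1(p)$ if $p=1$ and $Z_0(p)>Z_1(p)$ a.s. otherwise. Moreover

$$P\{Z_\theta(p)>0\}=P\{\log M^-(0)-\log M^+(0)<(\theta-\tfrac23)\log p\}.$$

The difference of logarithms is symmetric and atomless, and has $0$ in its support. For $p<1$ the probability is thus $1/2$ exactly when $\theta=2/3$.

Now let $p=p_n\to0$. For $\theta=2/3$, (13) becomes $M^+(0)>M^-(-a)$, which proves theorem 2.3(a). Otherwise fix $b>0$, multiply (13) by $p^{2/3-\theta}$, and use theorem 4.1(b). For $\theta<2/3$ and $a=bp^{\theta/2-1/3}$, the limiting event is

$$M^+(b1_{\{\theta=0\}})>b^2/2.$$

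For $\theta>2/3$ and $a=-bp^{2/3-\theta}$, it is

$$M^+(-b1_{\{\theta=1\}})>\xi/(2b).$$

In both cases $r_-|a|\le br_+\to0$, as required. This proves (b) and (c).

It remains to pass from $\lambda_n^*$ to $\hat f_n=\lambda_n^*\hat S$. The following lemma gives

$$\hat f_n(t_0)-f(t_0)=\bar F(t_0)\big(\lambda_n^*(t_0)-\lambda(t_0)\big)+O_p(n^{-1/2}).$$

Hence $\hat e_n$ differs by $o_p(1)$ from the standardized error in case (∗). □

**Lemma 5.1**

*In case (I), if $p$ is fixed or $p_n\to0$, then $\hat S(t_0)-\bar F(t_0)=O_p(n^{-1/2})$.*

*Proof.* Let $(a_0,b_0]$ be the block containing $t_0$. We have shown that $\lambda_n^*(t_0)-\lambda(t_0)=O_p(r_+)$. If $\lambda_n^*(t_0)>c=\lambda(t_0)-Kr_+$ and $x=t_0+1/c$, then $b_0\le\tau_x$. Lemma 3.1 and theorem 4.1(a) therefore give $b_0\xrightarrow{p}t_0$. Also $\hat x(t_0)\xrightarrow{p}t_0+1/\lambda(t_0)$. So with probability tending to one, $b<\hat x<\infty$ for every block $(a,b]$ up to $b_0$.

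For $t\le b_0$ put

$$B(t)=\int_0^t\frac{R_n\lambda_n^*\,ds-dN_n}{n\hat S}=\frac1n\sum_{i=1}^n\frac{1-\delta_i1\{T_i\le t\}}{\hat S(T_i\wedge t)}-1.$$

On a block, the increments of $B$ are those of $-\Psi_{\hat x}/(n\hat f_n)$. By (8), $B\ge0$, and $B$ vanishes at the ends of blocks. In particular $B(a_0)=0$ gives $\hat S(a_0)\ge R_n(t_0)/n$. Since

$$\hat S(b_0)=\hat S(a_0)\,\frac{\hat x(t_0)-b_0}{\hat x(t_0)-a_0},$$

we get $1/\hat S(b_0)=O_p(1)$.

The martingale $L_n^*=(N_n-\int R_n\,d\Lambda)/n$ has total variance at most $1/n$, and

$$dB=\{n^{-1}R_n(\lambda_n^*-\lambda)\,ds-dL_n^*\}/\hat S.$$

On a block $(a,b]$, $\lambda_n^*-\lambda$ has the sign of the increasing function $x_0(s)-\hat x$. Thus for $t$ in the block, it is either non-positive on $(a,t]$ or non-negative on $(t,b]$. Accordingly,

$$B(t)\le-\int_a^t dL_n^*/\hat S\qquad\text{or}\qquad B(t)\le\int_t^b dL_n^*/\hat S.$$

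By (5), $\sup B\le2\sup|L_n^*|/\hat S(b_0)=O_p(n^{-1/2})$. Applying (5) twice more,

$$-\log\hat S(t_0)-\Lambda_n(t_0)=\int_0^{t_0}(n\hat S/R_n)\,dB=O_p(n^{-1/2}).$$

Finally, $\Lambda_n(t_0)-\Lambda(t_0)=O_p(n^{-1/2})$. □

## 6. Second moments of the limit distributions

Write $M=M^+$, $W=W^+$ on $[0,\infty)$, and $Q(a,x)=P\{M(a)>x\}$. Then $Q(a,a^2/2-z)$ is the probability that Brownian motion started from $z$ at time $a$ crosses the parabola $t^2/2$. As in Chernoff (1964), this is a smooth solution of the backward heat equation below the parabola. So for $x>0$ the density $\mu=-Q_x$ of $M(a)$ satisfies

$$Q_a=a\mu+\tfrac12\mu_x.\tag{14}$$

Let $m=E\max_{u\in\mathbb R}(W(u)-u^2/2)$. Dropping the parabola, and completing the square, respectively, give for $a>0$

$$Q(a,x)\le e^{-2ax},\qquad M(-a)\ge W(a)+a^2/2,\qquad \lim_{a\to\infty}\{EM(-a)-a^2/2\}=m.\tag{15}$$

**Lemma 6.1**

*Let $y:\mathbb R\to(0,\infty)$ be convex and strictly increasing, with $y(-\infty)=0$. Let $V$ be the root of $M(a)=y(a)$. Then*

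$$2Ey(V)+\int_{\mathbb R}\mu(a,y(a))\,da=2m+EV^2.$$

*Proof.* Put $J(a,x)=E(M(a)-x)_+$, so that $J_x=-Q$. Integrate (14) over $[a_1,a_2]\times[x,z]$. Let $z\to\infty$ along a sequence on which $\int_{a_1}^{a_2}\mu(a,z)\,da\to0$; such a sequence exists because this function of $z$ is integrable. We obtain $J_a=aQ-\mu/2$. Since $Q(a,y(a))=P(V>a)$,

$$\frac d{da}J(a,y(a))=(a-y'(a))P(V>a)-\tfrac12\mu(a,y(a))\quad\text{a.e.}$$

Integrate over $[-K,K]$, and let $V_K$ be $V$ truncated to this interval. Then

$$J(K,y(K))-J(-K,y(-K))=\tfrac12EV_K^2-\tfrac12K^2-Ey(V_K)+y(-K)-\tfrac12\int_{-K}^K\mu(a,y(a))\,da.$$

Now $J(K,y(K))\le EM(K)\to0$, while $J(-K,y(-K))=K^2/2+m+o(1)$ by (15). Let $K\to\infty$. □

The next lemma uses Ehrhard's (1983) inequality. If $\nu$ is a non-degenerate Gaussian measure on $\mathbb R^k$, $B_0$ and $B_1$ are convex sets, and $0<s<1$, then

$$\Phi^{-1}\nu\big((1-s)B_0+sB_1\big)\ge(1-s)\Phi^{-1}\nu(B_0)+s\Phi^{-1}\nu(B_1).$$

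Here $\Phi$ is the standard normal distribution function, and $\varphi$ will denote its density.

**Lemma 6.2**

*For $a\ge0$ and $x>0$, the function $\eta\mapsto e^\eta Q(ae^\eta,xe^{-\eta})$ is strictly convex.*

*Proof.* For $a\in\mathbb R$ and $c,x>0$, Brownian scaling gives

$$q(a,c,x):=P\{W(u)\le x+au+cu^2/2\text{ for all }u\ge0\}=1-Q(ac^{-1/3},xc^{1/3})\in(0,1).\tag{16}$$

Apply Ehrhard's inequality with finitely many $u$ and pass to the limit. This shows that $\ell=\Phi^{-1}(q)$ is concave in $(a,c,x)$, so $H=-\nabla^2\ell$ is positive semi-definite.

By (16), $a\ell_a+3c\ell_c=x\ell_x$. Put $\zeta=(a,3c,-x)^{\mathrm T}$. Differentiating this identity gives $H\zeta=(\ell_a,3\ell_c,-\ell_x)^{\mathrm T}$. Now let $a\ge0$ and $c=1$. Since $\ell_a\ge0$,

$$\zeta^{\mathrm T}H\zeta=a\ell_a+9\ell_c+x\ell_x=4x\ell_x-2a\ell_a\le4x\ell_x.$$

By (14) and $Q_a\le0$, the density $\mu(a,\cdot)$ is decreasing. Hence $x\ell_x=x\mu/\varphi(\ell)\le q/\varphi(\ell)$. The Cauchy–Schwarz inequality for $H$, applied to $\zeta$ and the $c$-direction, yields

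$$9\ell_c^2\le-4\ell_{cc}\,q/\varphi(\ell).\tag{17}$$

Let primes denote derivatives at $\eta=0$ of $Q(ae^\eta,xe^{-\eta})=1-\Phi(\ell(a,e^{-3\eta},x))$. Then

$$Q'=3\varphi(\ell)\ell_c,\qquad Q''=-3Q'-9\varphi(\ell)\ell_{cc}+\ell\,Q'^2/\varphi(\ell).$$

By (17),

$$Q+2Q'+Q''\ge Q-Q'+\kappa Q'^2,\qquad \kappa=\frac9{4q}+\frac\ell{\varphi(\ell)}.$$

The right side is positive if $4\kappa Q>1$, which we check in three ranges.

- If $\ell\le0$, then $|\ell|q\le\varphi(\ell)$, so $4\kappa Q\ge5Q/q\ge5$.
- If $0\le\ell\le1$, then $4\kappa Q\ge9(1-\Phi(1))>1$.
- If $\ell\ge1$, then $Q\ge\ell\varphi(\ell)/(1+\ell^2)$, so $4\kappa Q\ge2$.

The second derivative is thus positive at $\eta=0$. Replacing $(a,x)$ by $(ae^\eta,xe^{-\eta})$ gives the same at every $\eta$. □

*Proof of theorem 2.2.* Put $\beta=p^{1/3}$ and $\alpha=p^{\theta-2/3}$, and write $Z_\theta=Z_\theta(p)$.

*Step 1: tails.* We have $Z_1\le Z_\theta\le Z_0$. If $\beta Z_0>b$, then $M^+(b)>1$ or $\beta^2M^-(-b/\beta)<1$. If $\beta Z_1<-b$, then $M^-(b/\beta)>\beta$ or $M^+(-b)<1$. By (15), for $b\ge2$,

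$$P\{\beta|Z_\theta|>b\}\le2e^{-2b}+2P\{W(b)+b^2/2<1\}.$$

Hence $EZ_\theta^2$ is finite and $O(p^{-2/3})$. Since $Z_\theta(p)$ is a.s. continuous in $p$, it also follows that $EZ_\theta^2\to v$ as $p\to1$.

*Step 2: two identities.* Let $C$ be the common value of the two sides of (2) at the root, and put

$$I=\int_{\mathbb R}\int_0^\infty\mu(-a,\alpha x)\,\mu(\beta a,x)\,dx\,da.$$

Apply lemma 6.1 to $M^-$, conditionally on $M^+$, with $y(a)=\alpha M^+(-\beta a)$ and $V=-Z_\theta$. The expected integral is $I$. Then apply it to $M^+$, conditionally on $M^-$, with $y(a)=M^-(-a/\beta)/\alpha$ and $V=\beta Z_\theta$. The expected integral is now $\alpha\beta I$. After multiplying the second identity by $\alpha$, we have

$$2EC+I=2m+EZ_\theta^2,\tag{18}$$

$$2EC+p^{2\theta-1}I=2mp^{\theta-2/3}+p^\theta EZ_\theta^2.\tag{19}$$

All terms are finite by step 1.

*Step 3: $\theta=1/2$.* The left sides of (18) and (19) coincide, so

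$$EZ_{1/2}^2=2m\,\frac{p^{-1/6}-1}{1-p^{1/2}}=\frac{2m\,p^{-1/6}}{1+p^{1/6}+p^{1/3}}.$$

Letting $p\to1$ gives $2m=3v$, a relation due to Groeneboom (2011); see also Janson (2013). This proves the equality in (3). The first inequality follows from $1+p^{1/6}+p^{1/3}>3p^{1/6}$.

*Step 4: $\theta=0$.* Eliminating $I$ from (18) and (19) gives

$$EZ_0^2=2EC-\frac{3v}{1+p^{1/3}+p^{2/3}}.\tag{20}$$

Consider the process equal to $\sigma_\pm W(u)-u^2/2$ for $\pm u\ge0$. Let $\Gamma(\sigma_-,\sigma_+)$ be the expected value at $0$ of its least concave majorant. That value is the smallest intercept of a line lying above the process, so Brownian scaling gives $EC=\Gamma(1,p^{-1/2})$.

The value is also the supremum of the heights at $0$ of chords, each of which is affine in $(\sigma_-,\sigma_+)$. Thus $\Gamma$ is convex, and in particular continuous. It is symmetric, and by scaling it is homogeneous of degree $4/3$. Letting $p\to1$ in (20) gives $\Gamma(1,1)=v$. Therefore

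$$\frac{EZ_0^2}v\ge2\Big(\frac{1+p^{-1/2}}2\Big)^{4/3}-\frac3{1+p^{1/3}+p^{2/3}}>2p^{-1/3}-p^{-1/3}.\tag{21}$$

The last step uses the inequality between arithmetic and geometric means twice.

*Step 5: $\theta=1$.* For $s>0$ put

$$\Pi(s)=\int_0^\infty2a\,EQ\big(sa,\,M(-a)/s\big)\,da.$$

For $a>0$, (2) gives

$$P(Z_1>a)=EQ(\beta a,M(-a)/\beta),\qquad P(\beta Z_1<-a)=EQ(a/\beta,\beta M(-a)).$$

Hence

$$\beta EZ_1^2=\beta\,\Pi(\beta)+\beta^{-1}\Pi(\beta^{-1}).\tag{22}$$

By lemma 6.2 the right side exceeds $2\Pi(1)=v$. This completes the proof of (3).

*Step 6: the upper bound in (4).* For $\theta=0$ and $\theta=1$ it was proved in step 1. If $0<\theta\le1/2$, the left side of (19) is at least that of (18), so

$$(1-p^\theta)EZ_\theta^2\le2mp^{\theta-2/3}.$$

If $1/2\le\theta<1$, the same comparison holds after multiplying (19) by $p^{1-2\theta}$, so

$$(1-p^{1-\theta})EZ_\theta^2\le2mp^{1/3-\theta}.$$

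*Step 7: the lower bound in (4).* For $\theta\le1/2$ put $a=p^{\theta/2-1/3}$. Then $Z_\theta>a$ if $M^+(1)>1$ and $M^-(-a)\le a^2$. By (15) and Markov's inequality, this event has probability bounded away from zero as $p\to0$. So $EZ_\theta^2$ is at least a constant times $p^{\theta-2/3}$.

For $\theta\ge1/2$ put $a=p^{-1/3}$. Then $Z_\theta<-a$ if $M^-(a)>1/a$ and $M^+(-1)\le p^{1-\theta}$. Taking $u=a^{-2}$ shows that the first event has probability at least $1-\Phi(5/2)$. For the second, the Markov property at time $1$ gives

$$P\{M(-1)\le x\}\ge P\Big\{\sup_{u\le1}(W(u)+2u)\le x\Big\}\,P\{M(0)\le3/2\}.$$

The first factor equals $\Phi(x-2)-e^{4x}\Phi(-x-2)$, whose derivative at $0$ is $2\varphi(2)-4\Phi(-2)>0$. The product is therefore at least a constant times $x$ on $(0,1]$. So $EZ_\theta^2$ is at least a constant times $p^{-2/3}p^{1-\theta}=p^{1/3-\theta}$. □

## 7. Illustrations

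The common bound $vp^{-1/3}$ in (3) understates the gain. For the Grenander-type estimator, the first inequality in (21) is sharper. For the NPMLE, (16) shows that $\Pi$ is increasing, so (22) also gives $EZ_1(p)^2\ge vp^{-2/3}/2$. The table shows the resulting values of $EZ_\theta(p)^2/v$.

| | $p=0.5$ | $p=0.1$ | $p=0.01$ |
|---|---|---|---|
| Square root weights (exact) | 1.254 | 2.052 | 3.848 |
| Grenander-type (lower bound) | 1.332 | 3.527 | 17.03 |
| NPMLE (lower bound) | 1.259 | 2.320 | 10.77 |

The two preferred exponents have simple interpretations. With $\theta=1/2$, the noise in the diagram (1) has the same variance per unit time on both sides of the atom. With $\theta=2/3$, the two one-sided maxima at the true level have the same distribution. The latter choice keeps the typical error bounded as $p\to0$, but it permits rare large errors, so that $EZ_{2/3}(p)^2\asymp p^{-1/3}$.
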